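# Two Verdicts or Three: A Cube-Root Law for Reusing Labels in Verdict-Only Model Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptographic model certification lets an auditor check the accuracy of a confidential model. Luck et al. showed that a provider who knows the audit set can forge a certificate, and their remedy spends new labeled data on every audit. We determine how far labels can be reused when secure computation hides the audit set. Our auditor is semi-honest, has unlabeled data, examines $k$ adaptively chosen binary classifiers, and learns only its verdict on each.

With two verdicts, pass and fail, the worst-case number of labels at a small fixed accuracy gap is $k^{1/3}$, up to polylogarithmic factors. The lower bound holds for every model class of VC dimension $\Omega(k^{2/3})$, even if the auditor is computationally unbounded and knows the input distribution. The matching protocol handles arbitrary classifiers and improves on the $\sqrt k$ rate given by differential privacy. If the auditor may also declare a borderline model *inconclusive*, then $\mathrm{polylog}(k)$ labels suffice.

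## 1 Introduction

In cryptographic model certification (CMC), a provider convinces an auditor that a committed model has some property without disclosing the model. Luck et al. [1] showed that the certificate can be meaningless if the provider sees the audit data first. Their secure template samples a new audit set after each commitment. They name secure computation on hidden audit data as an alternative and leave its evaluation open.

Consider a regulator that certifies diagnostic classifiers from competing vendors. Scans are plentiful, but confirmed diagnoses are expensive. Even if the diagnoses stay hidden, each verdict leaks a little about them, and vendors can adapt. How many diagnoses does the regulator need for $k$ audits?

Adaptive data analysis offers two answers. Adding noise to the empirical error needs $\tilde O(\sqrt k)$ labels [2, 3] and can be run inside a secure computation. With unlabeled data, $O(\log k)$ labels suffice [4], but that mechanism stores submitted models and evaluates them later. A confidential audit forbids this: after a vendor leaves, the regulator retains only the verdict. We show that neither rate is the right one for pass/fail certification.

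**Table 1.** Labels for $k$ adaptive audits at a fixed threshold, gap and confidence.

| What the auditor learns | Audit data | Uses unlabeled data | Labels | Source |
|---|---|---|---|---|
| pass/fail | revealed | no | $\tilde O(k)$ | [1] |
| pass/fail | hidden | no | $\tilde O(\sqrt k)$ | [3] |
| the whole model | hidden | yes | $O(\log k)$ | [4] |
| pass/fail | hidden | yes | $\tilde\Theta(k^{1/3})$ | Theorems 1, 2 |
| pass/fail/inconclusive | hidden | yes | $\mathrm{polylog}(k)$ | Theorem 3 |

The exponent arises because a verdict carries information in both directions. On a borderline model either verdict is acceptable, so the auditor can use the verdict to read one prediction of that model. Such predictions can stand in for labels. Providers can counter by hiding their informative submissions among obviously good and obviously bad ones. The two strategies balance at $k\approx n^3$ audits for $n$ labels. A third verdict defeats the providers' strategy, since obvious submissions never trigger it.

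Our contributions are:

**(i)** an attack on every pass/fail verdict-only auditor, forcing $\Omega(k^{1/3})$ labels for classes of VC dimension $\Omega(k^{2/3})$;

**(ii)** a pass/fail auditor that uses unlabeled data and matches this dependence on $k$ up to logarithms;

**(iii)** a three-verdict auditor that uses unlabeled data and $\mathrm{polylog}(k)$ labels.

The bounds in (i) and (ii) do not match in their dependence on the accuracy gap. Appendix A discusses related work and credits the techniques we build on.

## 2 Threat Model: Verdict-Only Certification

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$ with input marginal $\mu$. Let $\mathcal H$ be a class of models $h:\mathcal X\to\{\pm1\}$, and write $\ell(h)=\Pr_{\mathcal D}[h(x)\ne y]$. Fix a threshold $t$ and a gap $\varepsilon$. A model is *good* if $\ell(h)\le t$, *bad* if $\ell(h)\ge t+\varepsilon$, and *borderline* otherwise.

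**Definition 1 (Verdict-only auditor).** The auditor holds a sample $S\sim\mathcal D^n$ and independent auxiliary data $\omega$, consisting of coins and unlabeled samples from $\mu$. In round $i=1,\dots,k$, a provider submits $h_i\in\mathcal H$ to a trusted party, which announces
$$b_i=F(S,\omega,b_1,\dots,b_{i-1},h_i).$$
The function $F$ is arbitrary. A *two-verdict* auditor has $b_i\in\{+1,-1\}$, meaning pass or fail. A *three-verdict* auditor may also output $\bot$.

**Definition 2 (Correctness).** The auditor is *$(k,\delta)$-correct* on $\mathcal D$ if, against every provider strategy, with probability at least $1-\delta$ all good submissions receive $+1$ and all bad submissions receive $-1$. Providers may collude, know $\mathcal D$, and see all earlier verdicts. They do not see $(S,\omega)$.

**Relation to real protocols.** We state and prove our theorems in this ideal model. The standard translations apply to polynomially many audits.

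- An efficient $F$ can be evaluated by two-party computation secure against a malicious provider [17], with a check that $h_i$ opens the provider's commitment. The auditor receives the output and announces it. An abort counts as submitting a default model.
- Conversely, suppose that in a real protocol the auditor's view can be simulated, for every model, from its state and the verdict. Run the protocol internally to get each verdict, and run the simulator to get the next state. This defines a verdict-only auditor whose verdicts are indistinguishable from the real ones.

## 3 Background

We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$ and measure information in nats. For a random vector $Y$ and a random variable $K$, put
$$\mathrm{KL}(Y\mid K)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid K)\,\|\,\gamma\big),$$
and write $\mathrm{KL}(Y)$ when there is no conditioning. Besides data processing and $\mathrm{KL}\le\chi^2$, we use two classical facts.

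**Donsker–Varadhan inequality.** $\mathbb E_P\,g\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^{g}$.

**Talagrand's inequality [13].** Every $Y$ can be coupled with $G\sim\gamma$ so that $\mathbb E\|Y-G\|^2\le2\,\mathrm{KL}(Y)$.

A randomized map $\Pi$ is *$(\xi,\delta')$-differentially private* if $\Pr[\Pi(U)\in E]\le e^\xi\Pr[\Pi(U')\in E]+\delta'$ for all events $E$ and all datasets $U,U'$ differing in one record. A statistic is *$\Delta$-sensitive* if such a change moves it by at most $\Delta$. The law $\mathrm{Lap}(\sigma)$ has density $e^{-|z|/\sigma}/(2\sigma)$. The notation $\tilde O$ hides factors polylogarithmic in $k/(\varepsilon\delta)$.

## 4 Attacking Two-Verdict Certification

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<t\le1/3$ and $0<\varepsilon\le t/9$, and let $\mathcal H$ shatter $d+1$ points. Then there is a marginal $\mu$ such that every two-verdict auditor that is $(k,1/4)$-correct on all distributions with marginal $\mu$ satisfies*
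$$1+n\varepsilon^2/t\ \ge\ c\,\min\{k^{1/3},\,d^{1/2}\}.$$

### 4.1 The Hard Distributions

Let $x_0,\dots,x_d$ be shattered. The marginal $\mu$ spreads mass $2(t-\varepsilon)$ uniformly over $x_1,\dots,x_d$ and puts the rest on $x_0$, whose label is $+1$. Draw $u\sim\gamma$ and, for $a\ge1$, set
$$\mathbb E[y\mid x_a]=-\beta\,\mathrm{sign}(u_a),\qquad \beta=8\varepsilon/(t-\varepsilon)\le1 .$$

For $v\in\mathbb R^d$, let $h_v\in\mathcal H$ predict $+1$ on $x_0$ and $\mathrm{sign}(v_a)$ on $x_a$. We fix one such model for each sign pattern. Then
$$\ell(h_v)=t-\varepsilon+8\varepsilon\,\mathrm{cor}(v),\qquad \mathrm{cor}(v)=\frac1d\sum_{a=1}^d\mathrm{sign}(v_a)\,\mathrm{sign}(u_a).$$
So $h_v$ is good if $\mathrm{cor}(v)\le1/8$ and bad if $\mathrm{cor}(v)\ge1/4$.

We also fix two *decoys*. The model $h^+=h_{(1,\dots,1)}$ is good with high probability over $u$. The model $h^-$ predicts $-1$ on $x_0$. It is always bad, because its error is at least $1-2(t-\varepsilon)\ge t+\varepsilon$.

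### 4.2 The Attack

**Algorithm 1 (Forging from verdicts).** The parameters are integers $R,B,L$, with $\lambda=1/8$ and $\rho=(1+\lambda^2/B)^{-1/2}$. Start from $v=u$ and run $R$ *phases*:

1. Run $B$ *blocks* of $L$ audits each. In each block:
   - Draw $\varphi$ uniformly from $[0,\pi/4]$ and $z\sim\gamma$.
   - At a uniformly random position, submit the *probe* $h_{v\sin\varphi+z\cos\varphi}$.
   - At every other position, submit $h^+$ or $h^-$ according to a fair coin.
   - Record $bz$, where $b$ is the verdict on the probe.
2. Let $\hat V$ be the average of the recorded vectors. Draw $z'\sim\gamma$ and set
$$v\leftarrow\sqrt{1-1/B}\;\rho\,(v+\lambda\hat V)+z'/\sqrt B .$$

*Proof sketch of Theorem 1.* Given the auditor's knowledge, $v$ initially has relative entropy $O(n\varepsilon^2/t)$ from pure noise. A correct auditor must fail $h_{v+z}$ and pass $h_z$. We show that its verdicts then point in a direction that lowers this relative entropy by a constant per phase.

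Taking $B$ proportional to $R$ keeps $v$ close to $u$, so $h_{v+z}$ stays bad. Taking $L$ proportional to $B$ prevents the auditor from regaining the information through its verdicts. Relative entropy cannot become negative, so the auditor errs within $RBL=O((1+n\varepsilon^2/t)^3)$ audits. Appendix B gives the full proof.

**The attack is a forgery.** The proof requires the auditor to pass only $h^+$ and fresh random labelings, neither of which depends on earlier verdicts. The bound therefore holds even if completeness is required only for these models. The provider follows the protocol honestly and is efficient whenever it can efficiently fit a prescribed labeling of the shattered points.

## 5 Secure Certification with Reused Labels

Both theorems below hold for every class $\mathcal H$, every threshold $t$, all $k\ge4$, and all $\varepsilon,\delta\in(0,1/2]$. The auditors do not need to know $\mu$. They run in time polynomial in $k$, $1/\varepsilon$, $\log(1/\delta)$ and the cost of evaluating a model.

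**Theorem 2.** *There is a two-verdict auditor that is $(k,\delta)$-correct on every $\mathcal D$ and uses $\tilde O(k^{1/3}\varepsilon^{-10/3})$ labeled samples and $O(k\log\log k)$ unlabeled samples.*

**Theorem 3.** *There is a three-verdict auditor that is $(k,\delta)$-correct on every $\mathcal D$ and uses $\tilde O(\varepsilon^{-6})$ labeled samples and $\tilde O(\sqrt k\,\varepsilon^{-8})$ unlabeled samples.*

### 5.1 Protocol Template

Let $\theta(x)=\mathbb E[y\mid x]$, $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\tau=1-2t-\varepsilon$. Since $\langle\theta,h\rangle=1-2\ell(h)$, a model is good exactly when $\langle\theta,h\rangle-\tau\ge\varepsilon$, and bad exactly when $\langle\theta,h\rangle-\tau\le-\varepsilon$.

The auditor keeps lists $\mathcal L_0,\dots,\mathcal L_J$ of labeled points, with weights $\eta_0,\dots,\eta_J$. The list $\mathcal L_0$ is $S$. The others start empty and get their labels from verdicts. Set
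$$J=\lceil\log_2\log_2k\rceil,\qquad \kappa=\varepsilon/2^{J+2},\qquad \alpha_j=3\kappa2^j,$$
$$A_J=0,\qquad A_j=A_{j+1}+\alpha_j+\kappa .$$
The weights and the noise scale $\sigma\le\kappa$ are fixed in Appendix C.2.

**Algorithm 2 (Scan, run by the trusted party on $h$).**

1. For $j=0,\dots,J$, with independent noise, compute
$$z_j=\eta_j\sum_{(x,y)\in\mathcal L_j}y\,h(x)-\tau+\mathrm{Lap}(\sigma).$$
2. For $j=0,\dots,J-1$ in order:
   - If $|z_j|>A_j$, return $\mathrm{sign}(z_j)$.
   - If $|z_j-z_{j+1}|>\alpha_j$, return the *request* $(j+1,\ \mathrm{sign}(z_j-z_{j+1}))$.
3. Return $\mathrm{sign}(z_J)$.

If the outcome is a sign, it becomes the verdict. A request $(j,s)$ asks that a pair $(x,s\,h(x))$ with fresh $x\sim\mu$ be added to $\mathcal L_j$. The auditor does not see the outcome, so a request must be served through the verdict.

### 5.2 Serving Requests

**Two verdicts.** In each round the auditor draws $x_j\sim\mu$ and a uniform sign $\zeta_j$ for every $j\in\{1,\dots,J\}$. On a request $(j,s)$, the verdict is $b=s\,\zeta_j\,h(x_j)$. In every round, whatever the outcome, the auditor appends $(x_{j'},b\,\zeta_{j'})$ to $\mathcal L_{j'}$ for all $j'\ge1$. A requested list receives the requested pair. Every other list receives a randomly labeled *filler*.

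**Three verdicts.** The auditor keeps one unused point $x_j\sim\mu$ for each $j\ge1$. In each round it draws a uniform level $j^*\in\{1,\dots,J\}$ and a uniform sign $\zeta$. On a request $(j,s)$, the verdict is $\bot$ if $j=j^*$ and $\zeta=s\,h(x_j)$, and is $-1$ otherwise. On seeing $\bot$, the auditor appends $(x_{j^*},\zeta)$ to $\mathcal L_{j^*}$ and replaces $x_{j^*}$. No fillers are created.

In both versions the lists are functions of $(S,\omega)$ and earlier verdicts, as Definition 1 requires.

*Proof sketch of Theorems 2 and 3.* Requests occur only for borderline models. Each served request moves the function sampled by $\mathcal L_j$ toward $\theta$, so level $j$ receives about $1/\eta_j$ requests, suppressing factors of $\varepsilon$ and logarithms. The secrecy of $\mathcal L_j$ is consumed only by requests at levels $j$ and $j+1$. A list of length $N$ withstands $m$ such requests if $\eta_j^2N\sqrt m\lesssim1$.

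Without fillers $N\approx1/\eta_j$, so each level squares the number of requests that can be absorbed. With fillers $N=k$, and this growth starts only once $1/\eta_1\gtrsim k^{2/3}$. That many requests cost $k^{1/3}$ real labels. Appendix C gives the full proof.

## 6 Conclusion and Future Work

For rich model classes, hiding the audit set does not remove the need for a growing supply of labels in pass/fail certification. With unlabeled data, it lowers that need to $\tilde\Theta(k^{1/3})$ and no further. One additional verdict lowers it to $\mathrm{polylog}(k)$.

The difference lies in how borderline models are treated. The zero-knowledge definition of [1] protects only models that have the certified property. Our three-verdict auditor meets that requirement when $\delta$ is negligible, since good models then pass except with negligible probability. It may also report $\bot$ publicly as a failure. In both of our protocols, however, the verdict on a borderline model can carry one bit about its predictions.

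Three questions remain open: the optimal dependence on $\varepsilon$, whether $d^{1/2}$ in Theorem 1 can be replaced by $d$, and what changes when the auditor is malicious.

## A Related Work

**Adaptive data analysis.** Dwork et al. [2] and Bassily et al. [3] obtained the $\sqrt k$ rate from differential privacy. Lemma 7 is a variant of their transfer theorem, which we prove for completeness. Gribelyuk et al. [8] improved the rate to $\tilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$, nearly matching the fingerprinting lower bounds [6, 7].

Those lower bounds do not apply to accuracy queries under a known marginal. In that setting, Huh [4] achieves logarithmic dependence on $k$ by adapting private multiplicative weights [5]. Our progress argument uses the same Euclidean geometry as [4].

The mechanism of [8] also has a hierarchy of estimates that check one another, with correction budgets that are shown never to bind. It records the values of past queries on its sample, so it is not verdict-only. Other restrictions on the mechanism appear in [9], on stateless private mechanisms, and in [10], on bounded space.

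**Three-valued tests.** The BetweenThresholds test [11] and target charging [12] pay a privacy cost only for intermediate outcomes. Lemma 6 is an instance of that idea. On their own these tools still need polynomially many labels when most submissions are borderline. Our protocols use such submissions to create new audit data.

**Entropy methods.** The derivative of relative entropy along a vector field is given by the Stein operator, a fact that underlies Stein variational gradient descent [15]. Lemma 3 is a known regularization property of the Ornstein–Uhlenbeck semigroup, in the spirit of [14]. Lemma 1 is a form of the square-root law of covert communication [16].

## B Proof of Theorem 1

Let $C$ be a sufficiently large absolute integer, and put
$$I_0=144\,n\varepsilon^2/t,\qquad R=\lfloor16I_0\rfloor+1,\qquad B=CR,\qquad L=128B .$$
It suffices to derive a contradiction from $d\ge CR^2$ and $k\ge RBL$. All probabilities include the choice of $u$.

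We run Algorithm 1 against a *modified* auditor that always passes $h^+$, always fails $h^-$, and otherwise follows $F$. When $h^+$ is good, the two auditors behave identically until the original one errs.

Let $K_0=(S,\omega)$, and let $K_m$ consist of $K_0$ and the verdicts of the first $m$ blocks. A label at $x_a$ with $a\ge1$ has divergence at most $\beta^2$ from a fair coin. Nothing else in $K_0$ depends on $u$. Hence
$$\mathrm{KL}(u\mid K_0)=I(u;K_0)\le2n(t-\varepsilon)\beta^2\le I_0. \tag{1}$$

### B.1 Three Tools

**Lemma 1.** *If $W$ is determined before block $m$, then $I(W;K_m\mid K_{m-1})\le1/L$.*

*Proof.* Condition on everything before the block and on the probe. Let $F_i(b_{<i})$ be the verdict that the probe would receive at position $i$ after verdicts $b_{<i}$. Decoy verdicts are fair coins. So the verdict string of the block has density
$$1+\frac1L\sum_{i=1}^Lb_iF_i(b_{<i})$$
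with respect to the uniform law on $\{\pm1\}^L$. The summands are orthonormal under that law, so the $\chi^2$-divergence is $1/L$. Mutual information is at most the expected relative entropy from any fixed law. ∎

For a vector field $V$, define $\mathcal AV(v)=v\cdot V(v)-\operatorname{div}V(v)$.

**Lemma 2.** *Let $f:\mathbb R^d\to[-1,1]$ be measurable, and let $V(v)=\mathbb E[f(v\sin\varphi+z\cos\varphi)\,z]$ with $\varphi,z$ as in Algorithm 1. Then $\|V\|\le1$, the Jacobian $\nabla V$ is symmetric with $\|\nabla V\|_F\le\sqrt2$, and*
$$\mathcal AV(v)=\frac4\pi\Big(\mathbb E_zf\big(\tfrac{v+z}{\sqrt2}\big)-\mathbb E_zf(z)\Big).$$

*Proof.* Fix $\varphi$, abbreviate $f=f(v\sin\varphi+z\cos\varphi)$, and let $V_\varphi=\mathbb E_z[fz]$. Differentiating the density of $N(v\sin\varphi,\cos^2\varphi\,\mathrm{Id})$ gives
$$\nabla V_\varphi=\tan\varphi\;\mathbb E_z\big[f\,(zz^\top-\mathrm{Id})\big],$$
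$$\partial_\varphi\mathbb E_zf=\mathbb E_z\big[f\,\big(v\cdot z-\tan\varphi\,(\|z\|^2-d)\big)\big]=\mathcal AV_\varphi(v).$$
Averaging the second identity over $\varphi$ gives the formula.

For a unit vector $a$, we have $\mathbb E(a\cdot z)^2=1$. For a symmetric $M$ with $\|M\|_F=1$, we have $\mathbb E(z^\top Mz-\operatorname{tr}M)^2=2$. The norm bounds follow from Cauchy–Schwarz and $\tan\varphi\le1$. ∎

**Lemma 3.** *Let $X,Y$ be square-integrable random vectors, let $z'\sim\gamma$ be independent of them, and let $0<\eta<1$. Then*
$$\mathrm{KL}\big(\sqrt{1-\eta^2}\,X+\eta z'\big)\le\mathrm{KL}(Y)+\frac{\mathbb E\|X-Y\|^2}{2\eta^2}.$$

*Proof.* Let $Pg(x)=\mathbb E\,g(\sqrt{1-\eta^2}\,x+\eta z')$. Take $g$ to be the density of $\sqrt{1-\eta^2}\,X+\eta z'$ with respect to $\gamma$, so that the left side equals $\mathbb E\,P(\ln g)(X)$. Donsker–Varadhan, applied to two Gaussians, gives
$$P(\ln g)(x)\le\ln Pg(y)+\|x-y\|^2/(2\eta^2).$$
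A second application gives $\mathbb E\ln Pg(Y)\le\mathrm{KL}(Y)+\ln\int Pg\,d\gamma$. The last term is zero because $P$ preserves $\gamma$. ∎

### B.2 What Correctness Implies

Let $f_m(y)$ be the expected verdict on the probe of block $m$ when that probe is $h_y$. The expectation is over the position and the decoys. The function $f_m$ is determined by $K_{m-1}$. Let $V_m$ be its field from Lemma 2.

Write $v$ for the current state and $b_mz_m$ for the vector recorded in block $m$. Given everything before the block, $b_mz_m$ has mean $V_m(v)$. Write $\bar V$ for the average of the fields $V_m$ over the current phase.

**Lemma 4.** *For every block $m$, $\mathbb E\,\mathcal AV_m(v)\le-1$.*

*Proof.* Let $\rho'=\rho\sqrt{1-1/B}$, which lies in $[1-1/B,1]$. A phase maps $v$ to
$$\rho'v+\rho'\lambda\bar V(v)+\big[\rho'\lambda(\hat V-\bar V(v))+z'/\sqrt B\big].$$
The bracketed terms are martingale differences with second moment at most $2d/B$. So in every phase,
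$$\big(\mathbb E\|v-u\|^2\big)^{1/2}\le\frac RB\sqrt d+R+\sqrt{2Rd/B}\le4\sqrt{d/C}.$$

Let $z\sim\gamma$ be fresh. The signs of $v_a+z_a$ and $u_a+z_a$ differ with probability at most $|v_a-u_a|$. By Markov's inequality, they differ on more than $d/16$ coordinates with probability at most $64/\sqrt C$.

The quantity $\mathrm{cor}(u+z)$ is an average of $d$ independent signs of mean $1/2$. The quantities $\mathrm{cor}(z)$ and $\mathrm{cor}(1,\dots,1)$ are such averages with mean $0$. Since $d\ge C$, Hoeffding's inequality shows that, except with probability $1/20$, the model $h_{v+z}$ is bad and both $h_z$ and $h^+$ are good.

Consider two strategies that follow Algorithm 1 until block $m$ and then use $h_{v+z}$ or $h_z$, respectively, as the probe. Against each, the original auditor errs with probability at most $1/4$. So the modified auditor fails the first probe with probability at least $0.7$, and passes the second with probability at least $0.7$. That is,
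$$\mathbb Ef_m\big(\tfrac{v+z}{\sqrt2}\big)\le-0.4,\qquad \mathbb Ef_m(z)\ge0.4 .$$
Lemma 2 now gives $\mathbb E\,\mathcal AV_m(v)\le-3.2/\pi<-1$. ∎

### B.3 The Entropy Decrease

**Lemma 5.** *Let $(v,K)$ and $(v',K')$ be the provider's state and the auditor's knowledge before and after a phase. Then $\mathrm{KL}(v'\mid K')\le\mathrm{KL}(v\mid K)-1/16$.*

*Proof.* **New verdicts.** By the chain rule and Lemma 1,
$$\mathrm{KL}(v\mid K')=\mathrm{KL}(v\mid K)+I(v;K'\mid K)\le\mathrm{KL}(v\mid K)+B/L. \tag{2}$$

**Drift.** The map $T(y)=y+\lambda\bar V(y)$ is determined by $K'$. It is a diffeomorphism, because $\lambda\nabla\bar V$ has operator norm at most $\sqrt2/8$. A change of variables gives
$$\mathrm{KL}(T(v)\mid K')=\mathrm{KL}(v\mid K')+\mathbb E\Big[\tfrac12\|T(v)\|^2-\tfrac12\|v\|^2-\ln\det\nabla T(v)\Big].$$
We have $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. With Lemma 2, this bounds the bracket by $\lambda\,\mathcal A\bar V(v)+\lambda^2/2+2\lambda^2$. By Lemma 4,
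$$\mathrm{KL}(T(v)\mid K')\le\mathrm{KL}(v\mid K')-\lambda+\tfrac52\lambda^2. \tag{3}$$

**Estimation noise.** Condition on everything before the phase, on the verdicts of the phase, and on the probe positions. The pairs $(\varphi_m,z_m)$ are then independent. Each has its original law, conditioned on the event that its probe receives $b_m$. Let $p_m(b_m)$ be the probability of that event. Here $p_m$ is a law on $\{\pm1\}$ determined by $v$, $K_{m-1}$, the probe's position, and the decoys preceding it.

The conditional density of $b_mz_m$ with respect to $\gamma$ is at most $1/p_m(b_m)$. Using fresh randomness for each block, Talagrand's inequality couples $b_mz_m$ with a conditionally standard Gaussian $G_m$, at mean squared distance at most $2\ln(1/p_m(b_m))$. The $G_m$ are conditionally independent. Thus $G=B^{-1/2}\sum_mG_m$ has law $\gamma$ and is independent of $(v,K')$.

The coupling for block $m$ does not involve later blocks. Given everything before block $m$, the vector $G_m$ has mean zero. Under the same conditioning, $\mathbb E\|b_mz_m-G_m\|^2\le2\ln2$, since a bit has entropy at most $\ln2$. Hence the vectors
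$$e_m=b_mz_m-G_m-V_m(v)$$
are martingale differences with second moment at most $2$.

Put $X=\rho(v+\lambda\hat V)$ and $Y=\rho\,T(v)+\sqrt{1-\rho^2}\,G$. Since $\sqrt{1-\rho^2}=\rho\lambda/\sqrt B$, we have
$$X-Y=\frac{\rho\lambda}B\sum_me_m,\qquad\text{so}\qquad\mathbb E\|X-Y\|^2\le2\lambda^2/B.$$
The vector $Y$ is obtained from $T(v)$ by a channel that preserves $\gamma$, so $\mathrm{KL}(Y\mid K')\le\mathrm{KL}(T(v)\mid K')$. Lemma 3, applied conditionally on $K'$ with $\eta^2=1/B$, gives
$$\mathrm{KL}(v'\mid K')\le\mathrm{KL}(T(v)\mid K')+\lambda^2. \tag{4}$$

By (2)–(4), the total change is at most $\frac1{128}-\frac18+\frac7{128}=-\frac1{16}$. ∎

By (1) and Lemma 5, the relative entropy after $R>16I_0$ phases is negative. This contradiction proves Theorem 1. ∎

## C Proofs of Theorems 2 and 3

### C.1 Two Lemmas on Differential Privacy

**Lemma 6.** *Consider a process on a dataset $U$ with finitely many rounds. In each round, the transcript so far and fresh public coins determine:*

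- *a $\Delta$-sensitive statistic $q(U)$;*
- *a map $O$ from $\mathbb R$ to a finite set, some of whose values are called charged.*

*Assume that points with different uncharged values are at distance at least $\sigma$. The process outputs $O(q(U)+\mathrm{Lap}(\sigma))$ and stops no later than its $m$-th charged output.*

*There is an absolute constant $C_0$ such that the transcript is $(\xi,e^{-\Lambda})$-differentially private whenever $m\ge\Lambda\ge1$ and $C_0\Delta\sqrt{m\Lambda}/\sigma\le\xi\le1$.*

*Proof.* Fix neighboring datasets and one round. Let $P,P'$ be the two output laws, and let $\nu$ be the $P$-probability of a charged output.

We claim that some output $o^*$ satisfies $1-P(o^*)\le7\nu$. If all points within $\sigma$ of $q(U)$ are charged, then $\nu\ge1-1/e$ and the claim is trivial. Otherwise choose an uncharged point $z^*$ in that interval and let $o^*=O(z^*)$.

Let $z^+$ be the infimum of the points above $z^*$ with a different uncharged value, if there are any. Then $z^+\ge z^*+\sigma\ge q(U)$, and the whole interval $(z^+-\sigma,z^+)$ is charged. The Laplace tail beyond $z^+$ has at most $e$ times the mass of this interval. The same argument applies on the left, so $1-P(o^*)\le(1+2e)\nu$. This proves the claim.

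Put $r=\Delta/\sigma$ and $x(o)=P'(o)/P(o)-1$. Then $|x|\le2r$ and $\mathbb E_Px=0$. It follows that $|P(o^*)x(o^*)|\le14r\nu$, and hence $\mathbb E_Px^2\le56r^2\nu$.

Let $p\ge1$ satisfy $pr\le c_0$, where $c_0$ is a small constant. Taylor expansion of $(1+x)^{-p}$ gives $\mathbb E_P(P/P')^p\le1+C_1p^2r^2\nu$ for an absolute constant $C_1$. Put $a=2eC_1p^2r^2$, and take $c_0$ small enough that $2eC_1c_0^2\le1$. Then
$$\mathbb E_P\big[(P/P')^pe^{-a\mathbf 1[\text{charged}]}\big]\le1+C_1p^2r^2\nu-(1-e^{-a})e^{-pr}\nu\le1 .$$
Iterating over rounds, the log-likelihood ratio $W$ of the transcript satisfies $\mathbb Ee^{pW}\le e^{am}$.

Take $C_0=2/c_0$ and $p=c_0\sqrt{\Lambda/m}/r$. The hypotheses give $p\ge1$, $pr\le c_0$, $am\le\Lambda$ and $2\Lambda/p\le\xi$. Markov's inequality gives $\Pr[W>\xi]\le e^{-\Lambda}$, which implies the lemma. ∎

**Lemma 7.** *Let $U_1,\dots,U_N$ be independent, and let $\Pi$ be $(\xi,\delta')$-differentially private in $U$, with $0<\xi\le1/3$. Suppose that $\Pi$ determines functions $q_1,\dots,q_N$ with values in $[-1,1]$. Put*
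$$Z_a=q_a(U_a)-\mathbb E_{U'_a}q_a(U_a'),\qquad Z=\sum_aZ_a,$$
*where $U_a'$ is an independent copy of $U_a$. Then*
$$\Pr\big[|Z|\ge13\xi N\big]\le12\,(\delta'+e^{-\xi^2N})/\xi .$$

*Proof.* Let $\psi(z)=\min\{1,e^{\xi(z-13\xi N)}\}$. The quantity $(Z_a+2)\psi(Z-Z_a)$ is a function of $(\Pi,U)$ with values in $[0,4]$.

Suppose that $\Pi$ is instead generated with $U_a'$ in place of $U_a$. Then $Z_a$ has mean zero given $(\Pi,U_{-a})$. The joint law of $(\Pi,U_{-a})$, which determines $Z-Z_a$, is unchanged. Differential privacy therefore gives
$$\mathbb E[Z_a\psi(Z-Z_a)]\le2(e^\xi-1)\,\mathbb E\psi(Z-Z_a)+4\delta' .$$
Since $\psi(Z-Z_a)$ is within a factor $e^{2\xi}$ of $\psi(Z)$,
$$\mathbb E[Z_a\psi(Z)]\le2(e^{3\xi}-1)\,\mathbb E\psi(Z)+4\delta'\le12\xi\,\mathbb E\psi(Z)+4\delta' .$$
Summing over $a$ gives $\mathbb E[(Z-12\xi N)\psi(Z)]\le4N\delta'$.

The integrand is at least $\xi N$ when $Z\ge13\xi N$, and it is always at least $-6Ne^{-\xi^2N}$. Thus $\Pr[Z\ge13\xi N]\le(4\delta'+6e^{-\xi^2N})/\xi$. The same bound applies to $-Z$. ∎

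### C.2 Parameters

Let $C$ be a sufficiently large absolute constant, and set
$$\Lambda=C\ln\frac k{\varepsilon\delta},\qquad\sigma=\frac\kappa{2\Lambda},\qquad Q=\begin{cases}C\Lambda\,(k^2J/\kappa^5)^{1/3}&\text{for two verdicts,}\\ C\Lambda^3J^3/\kappa^7&\text{for three verdicts.}\end{cases}$$
Take $n=\lceil C\Lambda^{3/2}(JQ/\kappa^5)^{1/2}\rceil$ and $\eta_0=1/n$. Since $1/\kappa=O(\varepsilon^{-1}\log k)$, this value of $n$ meets the label bounds of both theorems.

For $1\le j\le J+1$, let
$$w_j=k^{2^{j-J-1}},\qquad\eta_j=\frac1{Qw_j},\qquad M_j=\frac1{\eta_j\kappa},\qquad R_j=\lceil8JM_j\rceil .$$
Then $w_1\le2$, $w_{j+1}=w_j^2$ and $w_{J+1}=k$. Also $\eta_j\le\kappa$ and $M_j\ge2\Lambda$.

Put $N_0=n$. For $j\ge1$, put $N_j=k$ with two verdicts and $N_j=\min\{k,R_j\}$ with three. Finally, put $m_j=2R_{j+1}$ for $0\le j\le J$, so that $m_j\le18JQw_{j+1}/\kappa$.

The quantity $\eta_j^2N_j\sqrt{m_j}$ is at most:

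- $6\sqrt{JQ/\kappa}\,/\,n$ for $j=0$;
- $k\sqrt{18J/\kappa}\;Q^{-3/2}$ for $j\ge1$ with two verdicts;
- $9\sqrt{18}\,(J/\kappa)^{3/2}Q^{-1/2}$ for $j\ge1$ with three verdicts.

Substituting the values of $Q$ and $n$, we obtain in all cases
$$\eta_j^2N_j\sqrt{m_j}\le c'\kappa^2/\Lambda^{3/2}, \tag{5}$$
where $c'$ can be made arbitrarily small by increasing $C$.

### C.3 An Equivalent Process

Fix $\mathcal D$ and a provider strategy, which we may take to be deterministic. Call a list entry *genuine* if it serves a request. The following process has the same joint law of models, outcomes, verdicts and lists as the real one.

- The records of level $0$ are the elements of $S$. For each level $j\ge1$, draw independent records $(x,\zeta)$ in advance, with $x\sim\mu$ and $\zeta$ a uniform sign.
- Each new entry uses the next record of its level. A genuine entry is $(x,s\,h(x))$, and a filler is $(x,\zeta)$.
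- With two verdicts, every request is served and its verdict is an independent fair coin.
- With three verdicts, each request is served independently with probability $1/(2J)$. Its verdict is $\bot$ if it is served and $-1$ otherwise.

With two verdicts, the equivalence holds because $s\zeta_jh(x_j)$ is uniform and independent of the points and of the labels appended to other lists. With three verdicts, it holds because the probability of serving a request is $1/(2J)$ whatever the unused points are.

Stop the process after any round in which some level $j$ receives its $R_j$-th request. Level $j$ then uses at most $N_j$ records. Let $\Pi$ be the transcript of models, outcomes and verdicts.

Put $g_0=\theta$. For $j\ge1$, let $g_j=\eta_j\sum s\,h$, summed over the requests served at level $j$ before the current round.

**Lemma 8.** *With probability at least $1-\delta/2$, in every round of the stopped process and at every level $j$,*
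$$|z_j-(\langle g_j,h\rangle-\tau)|\le\kappa. \tag{6}$$

*Proof.* Fix $j$ and let $\xi=\kappa/(26\eta_jN_j)$. We first show that if $\xi\le1/3$, then $\Pi$ is $(\xi,e^{-\Lambda})$-differentially private in the records of level $j$.

Fix the records of the other levels, and treat their Laplace noise as public coins. Given the transcript so far, $z_j$ is a $2\eta_j$-sensitive statistic plus $\mathrm{Lap}(\sigma)$, and the outcome is a function $O(z_j)$.

If $j=J$, charge every outcome. There are at most $k\le m_J$ of them. If $j<J$, charge the requests at levels $j$ and $j+1$. There are at most $m_j$ of them, and we must check the separation hypothesis of Lemma 6.

If the scan ends before reading $z_j$, then $O$ is constant. Otherwise an uncharged outcome arises in one of two ways:

- **(a)** $|z_j|>A_j$, and the outcome is $\mathrm{sign}(z_j)$.
- **(b)** $|z_j-z_{j+1}|\le\alpha_j$, and the scan continues to an outcome $o'$ that does not depend on $z_j$.

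Points of type (a) with different signs are more than $2A_j\ge\sigma$ apart. Now compare a positive point of type (a) with a point of type (b), and suppose $o'\ne+1$. Then $z_{j+1}\le A_{j+1}$, so the second point is at most $A_{j+1}+\alpha_j=A_j-\kappa$. The two points are therefore at least $\kappa\ge\sigma$ apart. The negative case is symmetric.

By (5), we have $2C_0\eta_j\sqrt{m_j\Lambda}/\sigma\le\xi$, so Lemma 6 gives the privacy claim. Averaging over the other levels' records preserves it. Inequality (5) also gives $\xi^2N_j\ge\Lambda$.

Now fix a round with model $h$. Let $q_a$ map the $a$-th record of level $j$ to the term $y\,h(x)$ that it contributes in this round. Let $q_a=0$ if the record is not yet in the list or the process has stopped. These functions are determined by $\Pi$.

On a fresh record, a filler term has mean $0$, a genuine term created by $(s,h')$ has mean $s\langle h',h\rangle$, and a level-$0$ term has mean $\langle\theta,h\rangle$. Therefore
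$$z_j-(\langle g_j,h\rangle-\tau)=\eta_jZ+\mathrm{Lap}(\sigma),$$
with $Z$ as in Lemma 7.

If $\xi\le1/3$, that lemma gives $|\eta_jZ|\le\kappa/2$ except with probability $24e^{-\Lambda}/\xi\le624\,k\,e^{-\Lambda}/\kappa$. If $\xi>1/3$, then $|\eta_jZ|\le2\eta_jN_j<\kappa/2$ always. The Laplace term exceeds $\kappa/2$ in absolute value with probability $e^{-\Lambda}$. A union bound over $k$ rounds and $J+1$ levels finishes the proof. ∎

### C.4 Completing the Proofs

With three verdicts, draw in advance the first $R_j$ coins that decide whether requests at level $j$ are served. Their expected number of successes is at least $4M_j$. By a Chernoff bound, more than $2M_j$ succeed, except with probability $e^{-M_j/2}\le e^{-\Lambda}$. With two verdicts, all requests are served.

With probability at least $1-\delta$, this conclusion holds at every level and (6) holds throughout. We work on that event.

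**The process is never stopped.** Consider a request $(j+1,s)$. The scan passed all earlier comparisons, so
$$s(z_0-z_{j+1})>\alpha_j-\sum_{j'<j}\alpha_{j'}=3\kappa .$$
By (6), $s\langle\theta-g_{j+1},h\rangle>\kappa$. Serving the request therefore lowers $\|\theta-g_{j+1}\|^2$ by at least
$$2\eta_{j+1}\kappa-\eta_{j+1}^2\ge\eta_{j+1}\kappa .$$
This squared norm starts at most $1$ and changes at no other time. So at most $M_{j+1}$ requests are served at level $j+1$. If that level received $R_{j+1}$ requests, more than $2M_{j+1}$ would be served, a contradiction. Hence the stopped process coincides with the full one.

**All verdicts are correct.** Note that
$$\sum_{j<J}\alpha_j+\kappa\le A_0+\kappa=\kappa(3\cdot2^J+J-2)<\varepsilon .$$

- If the scan returns $+1$ at level $j$, then $z_j\ge0$, so $z_0\ge-\sum_{j'<j}\alpha_{j'}$. By (6), $\langle\theta,h\rangle-\tau>-\varepsilon$, and $h$ is not bad.
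- Symmetrically, if the scan returns $-1$, then $h$ is not good.
- If the scan returns a request, then $|z_0|\le A_0$, and $h$ is borderline.

Thus every good model receives $+1$ and every bad model receives $-1$.

**Unlabeled samples.** The two-verdict auditor uses $kJ$ of them. On our event, the three-verdict auditor uses at most
$$J+\sum_{j=1}^JM_j=O(JQ\sqrt k/\kappa)=\tilde O(\sqrt k\,\varepsilon^{-8}).$$
It may answer arbitrarily if this supply runs out. This proves Theorems 2 and 3. ∎
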